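\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\vz}{{\bm z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gap}{\Delta_{\mathrm{AIS}}^{1,K}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem~\ref{thm:main}}

\title{A Pointwise Identity Shows That Annealed Importance Sampling\\
Minimizes the Symmetrized Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed importance sampling (AIS) gives a lower bound on a log normalization constant.
\citet{zenn2024} state that, with $K$ perfect and equally spaced transitions, the gap of this bound is $J/(2K)+\gO(1/K^3)$, where $J$ is the symmetrized Kullback-Leibler divergence between the initial and the target distribution.
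We derive the expansion of the gap from one pointwise identity and two telescoping sums, without differentiating or integrating along the annealing path.
The published statement needs a correction: it omits a term of order $1/K^2$, and it is false as printed even for two Gaussians.
We prove the leading term whenever $J$ is finite.
With the missing term restored, we obtain the full $\gO(1/K^3)$ accuracy under a third-moment condition whose exponent cannot be lowered.
\end{abstract}

\section{Introduction}

Annealed importance sampling (AIS) \citep{neal2001} estimates the integral $Z$ of a nonnegative function~$f$ by moving a particle in $K$ steps from an initial distribution~$q_0$ to the target $p\coloneqq f/Z$.
The expected logarithm of the estimate is a lower bound on $\log Z$.
Differentiable AIS (DAIS) \citep{geffner2021,zhang2021} learns $q_0$ by maximizing this bound, so the gap $\gap$ of the bound decides which $q_0$ it prefers.
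The main theorem of \citet[Theorem~4.1]{zenn2024} says that, for one particle and perfect, equally spaced transitions, the gap is a divergence and satisfies
\begin{align}\label{eq:claim}
  \gap=\frac{J}{2K}+\gO\bigl(1/K^3\bigr),
  \qquad\text{where}\qquad
  J\coloneqq\KL(p\,\|\,q_0)+\KL(q_0\,\|\,p)
\end{align}
is the symmetrized Kullback-Leibler (KL) divergence.

We give a simpler derivation of the expansion.
If $\pi$ and $\pi'$ are consecutive annealing densities and $u=\log(\pi'/\pi)$, then
\begin{align}\label{eq:idea}
  \pi\,u=(\pi'-\pi)\,\frac{u}{e^u-1}
  =(\pi'-\pi)\Bigl(1-\frac u2+\frac{u^2}{12}+\gO\bigl(|u|^3\bigr)\Bigr).
\end{align}
The left-hand side integrates to $-\KL(\pi\,\|\,\pi')$, and the gap is the sum of these KL divergences.
On the right-hand side, the factor $\pi'-\pi$ makes the sum over steps telescope.
The constant term gives zero, the linear term gives $J/(2K)$, and the quadratic term gives a difference of two variances.

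This difference is of order $1/K^2$ and is missing from \eqref{eq:claim}.
The printed formula is therefore false in general, as we confirm by a direct computation in Section~\ref{sec:gauss}.
What we prove is the corrected statement, Theorem~\ref{thm:main}.
It keeps the divergence property, the leading term, and the $\gO(1/K^3)$ remainder.
In particular, the conclusion of \citet{zenn2024} that the objective becomes the symmetrized KL divergence for large~$K$ remains valid.

\section{Related Work}\label{sec:related}

We review earlier derivations of the leading term, exact identities for the gap, and the quadrature rules in which the second-order term has appeared.

\paragraph{Asymptotics of the AIS Gap.}
\citet{grosse2013} write the gap under perfect transitions as a sum of KL divergences.
They show that $K$ times this sum tends to half the integral of the Fisher information along the path, and they evaluate the integral for exponential families.
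\citet{zenn2024} expand each KL divergence in the inverse temperature, replace the resulting sum by an integral, and compute its boundary terms.
They also point to a derivation that combines \citet{grosse2013} with \citet{crooks2007}.
\citet{patel2026} drop the assumption of perfect transitions and bound the gap by $\gO(1/K)$ under mixing and regularity conditions.

\paragraph{Exact Identities.}
\citet{masrani2019} express the bound as a left Riemann sum for thermodynamic integration \citep{gelman1998} and show that the integrand is increasing.
The difference between the right and the left sum is a sum of symmetrized KL divergences \citep{behrens2012,brekelmans2020}, which equals $J/K$ for equal spacing \citep{brekelmans2022}.
Our linear term is this known identity, and we also use the monotonicity.
We rederive each in one line.

\paragraph{Trapezoidal Rules.}
\citet{calderhead2009} express the error of the trapezoidal rule for thermodynamic integration through the asymmetry of the KL divergence between neighboring distributions.
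Closest to our formula, \citet{friel2014} propose an approximate correction of this error by differences of variances.
On an equally spaced grid, their correction is the $1/K^2$ term of Theorem~\ref{thm:main}, so we do not claim the coefficient as new.
Making this route rigorous with the Euler--Maclaurin formula is the shortest alternative that we know.
It requires the thermodynamic integration identity, repeated differentiation of the log normalizer under the integral sign with control at both ends of the path, and a quadrature error estimate.
Our proof needs none of these.
It does borrow the function $u/(e^u-1)$, which generates the Bernoulli numbers and underlies the Euler--Maclaurin formula.
We apply it to a log density ratio instead of a differential operator.

\section{Estimating Normalization Constants With AIS}\label{sec:background}

This section fixes the notation and recalls the formula for the gap.
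Let $0<Z\coloneqq\int f(\vz)\,\mathrm d\vz<\infty$, and let the density $q_0$ be positive wherever $f$ is.
With the schedule $\beta_k=k/K$, the annealing distributions are
\begin{align*}
  \pi_k\coloneqq\frac{\gamma_k}{\int\gamma_k}
  \qquad\text{with}\qquad
  \gamma_k\coloneqq q_0^{\,1-\beta_k}f^{\beta_k},
  \qquad k=0,\dots,K,
\end{align*}
so that $\pi_0=q_0$ and $\pi_K=p$.
For $N=1$ particle with trajectory $\vz_0,\dots,\vz_K$, the AIS weight is
\begin{align}\label{eq:weight}
  w\coloneqq\prod_{k=1}^K\frac{\gamma_k(\vz_{k-1})}{\gamma_{k-1}(\vz_{k-1})}
  =Z\prod_{k=1}^K\frac{\pi_k(\vz_{k-1})}{\pi_{k-1}(\vz_{k-1})},
\end{align}
and the lower bound is $\mathrm{ELBO}_{\mathrm{AIS}}^{1,K}\coloneqq\E[\log w]$.
The transitions are \emph{perfect} if each $\vz_k$ is an independent draw from~$\pi_k$.
Taking the expected logarithm of \eqref{eq:weight} then gives \citep{grosse2013}
\begin{align}\label{eq:gap}
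  \gap\coloneqq\log Z-\mathrm{ELBO}_{\mathrm{AIS}}^{1,K}
  =\sum_{k=1}^K\KL(\pi_{k-1}\,\|\,\pi_k).
\end{align}
We denote the log density ratio and its moments by
\begin{align*}
  \ell\coloneqq\log\frac{p}{q_0},
  \qquad
  M_s\coloneqq\E_{q_0}\bigl[|\ell|^s\bigr]+\E_p\bigl[|\ell|^s\bigr].
\end{align*}
Thus $J=\E_p[\ell]-\E_{q_0}[\ell]$.
Since $q_0\ell\le p$ and $-p\ell\le q_0$, we have $J<\infty$ if and only if $M_1<\infty$.

\section{Analyzing the Gap of AIS}\label{sec:method}

We first state the main result and compare it with the published one.
We then give a bound for finite~$K$ that follows from the same identity.

\subsection{The Gap Is the Symmetrized KL Divergence to Leading Order}

Theorem~\ref{thm:main} is the corrected form of Theorem~4.1 of \citet{zenn2024}.

\begin{theorem}\label{thm:main}
  Consider $N=1$, perfect transitions, and $\beta_k=k/K$, with $q_0>0$ wherever $f>0$.
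  Then $\gap$ is a divergence: it is nonnegative, and it vanishes if and only if $q_0=p$ almost everywhere.
  If $J<\infty$, then $\gap=J/(2K)+o(1/K)$ as $K\to\infty$.
  If $M_3<\infty$, then
  \begin{align}\label{eq:main}
    \gap=\frac{\KL(p\,\|\,q_0)+\KL(q_0\,\|\,p)}{2K}
    +\frac{\Var_{q_0}[\ell]-\Var_p[\ell]}{12K^2}
    +\gO\bigl(1/K^3\bigr).
  \end{align}
\end{theorem}
\begin{proof}
  See Appendix~\ref{app:main}.
\end{proof}

\paragraph{Relation to the Published Statement.}
For $M_3<\infty$, the theorem shows that \eqref{eq:claim} holds if and only if $\Var_{q_0}[\ell]=\Var_p[\ell]$.
The original proof loses the second term in one step.
With $\psi(\beta)\coloneqq\log\int q_0^{1-\beta}f^\beta$, it writes $2K\gap$ as a Riemann sum for $\psi''$ and assigns the error $\gO(1/K^2)$ to this sum.
That is the rate of the midpoint rule.
The evaluation points, however, come from a Lagrange remainder and need not be midpoints, so the error is in general of order $1/K$.

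\paragraph{The Moment Conditions.}
\citet{zenn2024} state no integrability conditions, but their statement and proof presuppose some.
An expansion with leading term $J/(2K)$ requires $J<\infty$.
Moreover, the usual $\gO(1/K^2)$ quadrature estimate for $\psi''$ assumes that $\psi''''$ is bounded on $(0,1)$.
In that case $\int\ell^4q_0^{1-\beta}p^\beta$, which is the fourth derivative of $Z^{-\beta}e^{\psi(\beta)}$, is bounded too, and Fatou's lemma gives $M_4<\infty$.
Our condition $M_3<\infty$ is weaker, and Section~\ref{sec:heavy} shows that no smaller exponent suffices.

\paragraph{More Than One Particle.}
As \citet{zenn2024} observe, averaging $N$ weights inside the logarithm cannot increase the gap, by concavity.
Both expansions are therefore upper bounds on the gap for every~$N$.

\paragraph{Limitations.}
Like the original result, Theorem~\ref{thm:main} concerns perfect transitions and a fixed, equally spaced schedule.
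It describes DAIS only under this idealization.

\subsection{A Bound for Any Number of Transitions}

The remainders in Theorem~\ref{thm:main} depend on~$q_0$.
To compare different initial distributions at a fixed~$K$, one needs this dependence explicitly.

\begin{proposition}\label{prop:finite}
  In the setting of Theorem~\ref{thm:main}, let $M_2<\infty$.
  Then, for every $K\ge1$,
  \begin{align*}
    \Bigl|\gap-\frac{J}{2K}\Bigr|
    \le\frac{\Var_{q_0}[\ell]+\Var_p[\ell]+3J^2}{12K^2}.
  \end{align*}
\end{proposition}
\begin{proof}
  See Appendix~\ref{app:finite}.
\end{proof}

If the numerator on the right is at most $A$ throughout a family of initial distributions, then $|2K\gap-J|\le A/(6K)$ on this family.
Any $q_0$ that maximizes the ELBO over the family thus minimizes $J$ up to an additive error of $A/(3K)$.

\section{Examples}

The first example shows that the second term in \eqref{eq:main} is needed.
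The second does the same for the moment condition.

\subsection{Gaussian Target Distribution}\label{sec:gauss}

This computation does not use Theorem~\ref{thm:main}.
Let $q_0=\mathcal N(0,1)$ and $f=p=\mathcal N(0,\tfrac12)$.
Then $\ell(z)=\tfrac12(\log2-z^2)$, $\pi_k=\mathcal N\bigl(0,\tfrac{K}{K+k}\bigr)$, and $J=\tfrac14$.
Since $\log w=\frac1K\sum_{k=0}^{K-1}\ell(z_k)$, we have
\begin{align*}
  \gap=\frac12\Biggl(\sum_{j=K}^{2K-1}\frac1j-\log2\Biggr).
\end{align*}
Subtracting $J/(2K)=1/(8K)$ gives
\begin{align*}
  \gap-\frac{J}{2K}
  =\frac12\sum_{j=K}^{2K-1}\Bigl(\frac1{2j}+\frac1{2(j+1)}-\log\frac{j+1}{j}\Bigr)
  =\frac12\sum_{j=K}^{2K-1}\int_0^1\frac{t(1-t)}{(j+t)^3}\,\mathrm dt
  \ge\frac1{96K^2},
\end{align*}
where we integrated by parts twice and then used $j+t\le2K$.
This contradicts \eqref{eq:claim}.
For comparison, the two variances are $\tfrac12$ and $\tfrac18$, so \eqref{eq:main} predicts that $K^2$ times the difference tends to $1/32=0.03125$.
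Its values for $K=1,2,4,8$ are approximately $0.0284$, $0.0304$, $0.0310$, and $0.0312$.

\subsection{Heavy-Tailed Initial Distribution}\label{sec:heavy}

Fix $s\in(2,3)$, and let $q_0(z)=sz^{-1-s}$ and $f(z)=q_0(z)e^{-z}$ on $[1,\infty)$.
Then $\ell(z)=-z-\log Z$, so $M_t<\infty$ for every $0<t<s$.
Appendix~\ref{app:heavy} shows that the remainder in \eqref{eq:main} is not $\gO(1/K^3)$ for this pair.
Hence $M_3$ cannot be replaced by any $M_t$ with $t<3$.

\section{Conclusion}

We obtained the large-$K$ expansion of the AIS gap from the Taylor polynomial of the single function $u/(e^u-1)$, working only with the $K+1$ distributions that the algorithm visits.
The linear term confirms that the gap is, to leading order, proportional to the symmetrized KL divergence.
The quadratic term supplies a correction that the published formula lacks, and which changes sign when the initial and the target distribution are exchanged.

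\newpage
\appendix

\section{Proof of the Main Theorem}\label{app:main}

We repeat the statement and then give the complete proof.

\begin{restated}
  Consider $N=1$, perfect transitions, and $\beta_k=k/K$, with $q_0>0$ wherever $f>0$.
  Then $\gap$ is a divergence between $q_0$ and~$p$.
  If $J<\infty$, then $\gap=J/(2K)+o(1/K)$.
  If $M_3<\infty$, then
  \begin{align*}
    \gap=\frac{J}{2K}+\frac{\Var_{q_0}[\ell]-\Var_p[\ell]}{12K^2}+\gO\bigl(1/K^3\bigr).
  \end{align*}
\end{restated}

\begin{proof}
By \eqref{eq:gap}, the gap is nonnegative, and it vanishes exactly when $\pi_0=\dots=\pi_K$, that is, when $q_0=p$.

Now let $J<\infty$.
Then $p$ and $q_0$ are positive on the same set, up to a null set, and all integrals are over this set.
Define
\begin{align*}
  \delta_k\coloneqq\pi_k-\pi_{k-1},
  \qquad
  u_k\coloneqq\log\frac{\pi_k}{\pi_{k-1}}=\frac{\ell-c_k}{K},
\end{align*}
where the constant $c_k$ collects the normalizers.

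\medskip\noindent\textbf{Two bounds.}
A geometric mean lies between the minimum and the maximum, so $\pi_k\le g\coloneqq(p+q_0)/\int\min(p,q_0)$.
KL divergences are nonnegative, so $\E_{\pi_{k-1}}[u_k]\le0\le\E_{\pi_k}[u_k]$, that is, $\E_{\pi_{k-1}}[\ell]\le c_k\le\E_{\pi_k}[\ell]$.
Hence
\begin{align}\label{eq:order}
  -J\le\E_{q_0}[\ell]\le c_1\le\dots\le c_K\le\E_p[\ell]\le J.
\end{align}
Thus $u_k(\vz)$ is nonincreasing in~$k$, so the sequence $\pi_k(\vz)$ first rises and then falls (either phase may be empty).
With $L\coloneqq|\ell|+J$, we get
\begin{align}\label{eq:bounds}
  |u_k|\le L/K
  \qquad\text{and}\qquad
  \sum_{k=1}^K|\delta_k|\le2g.
\end{align}

\medskip\noindent\textbf{The identity.}
Let $b(u)\coloneqq u/(e^u-1)$ with $b(0)\coloneqq1$.
Since $\delta_k=\pi_{k-1}(e^{u_k}-1)$, equation~\eqref{eq:gap} reads
\begin{align}\label{eq:identity}
  \gap=-\sum_{k=1}^K\int\pi_{k-1}u_k=-\sum_{k=1}^K\int\delta_k\,b(u_k).
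\end{align}
The function $b$ is smooth and grows at most linearly.
So, for an absolute constant $C$ and all real~$u$,
\begin{align}\label{eq:taylor}
  b(u)=1-\frac u2+r_1(u)=1-\frac u2+\frac{u^2}{12}+r_2(u)
  \qquad\text{with}\qquad
  |r_n(u)|\le C|u|^n\min(1,|u|).
\end{align}
By \eqref{eq:bounds}, the remainder $r_n$ contributes to \eqref{eq:identity} at most
\begin{align}\label{eq:remainder}
  \sum_{k=1}^K\int|\delta_k|\,|r_n(u_k)|\le\frac{2C}{K^n}\int g\,L^n\min(1,L/K).
\end{align}
For $n=1$, this is $o(1/K)$ by dominated convergence.
For $n=2$, it is $\gO(1/K^3)$ if $M_3<\infty$.

\medskip\noindent\textbf{Two telescoping sums.}
Since $\int\delta_k=0$, the constant term of \eqref{eq:taylor} contributes nothing, and
\begin{align}\label{eq:linear}
  \sum_{k=1}^K\int\delta_ku_k=\frac1K\sum_{k=1}^K\int\delta_k\,\ell=\frac1K\int(p-q_0)\,\ell=\frac JK.
\end{align}
This proves $\gap=J/(2K)+o(1/K)$.

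For the quadratic term, let $M_2<\infty$, and split each second moment into a variance and a squared mean:
\begin{align*}
  \int\delta_ku_k^2=\frac{\Var_{\pi_k}[\ell]-\Var_{\pi_{k-1}}[\ell]}{K^2}
  +\E_{\pi_k}[u_k]^2-\E_{\pi_{k-1}}[u_k]^2.
\end{align*}
The two means have opposite signs, so each is bounded in absolute value by their difference $\int\delta_ku_k$.
This difference is at most $K^{-2}\int gL^2$, because $|e^x-e^y|\le\max(e^x,e^y)\,|x-y|$ gives $|\delta_k|\le g|u_k|$.
The squared means are thus $\gO(1/K^4)$ uniformly in~$k$, and
\begin{align}\label{eq:quadratic}
  \sum_{k=1}^K\int\delta_ku_k^2=\frac{\Var_p[\ell]-\Var_{q_0}[\ell]}{K^2}+\gO\bigl(1/K^3\bigr).
\end{align}
By \eqref{eq:identity} and \eqref{eq:taylor}, the gap is one half of \eqref{eq:linear} minus one twelfth of \eqref{eq:quadratic}, up to the error \eqref{eq:remainder} with $n=2$.
For $M_3<\infty$, this is the claimed expansion.
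\end{proof}

\section{Proof of the Bound for Any Number of Transitions}\label{app:finite}

We keep the notation of Appendix~\ref{app:main} and write $m_-\coloneqq\E_{q_0}[\ell]$ and $m_+\coloneqq\E_p[\ell]=m_-+J$.

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
We have $r_1(u)=\frac u2\coth\frac u2-1$.
For $x\ge0$, the inequalities $\sinh x\le x\cosh x\le(1+x^2/3)\sinh x$ hold term by term, since the coefficients of $x^{2j+1}/(2j+1)!$ are $1\le2j+1\le1+2j(2j+1)/3$.
Therefore
\begin{align}\label{eq:coth}
  0\le r_1(u)\le u^2/12.
\end{align}
Together with \eqref{eq:identity} and \eqref{eq:linear}, this gives
\begin{align*}
  \Bigl|\gap-\frac J{2K}\Bigr|\le\frac{S}{12K^2}
  \qquad\text{with}\qquad
  S\coloneqq\sum_{k=1}^K\int|\delta_k|\,(\ell-c_k)^2.
\end{align*}
All $c_k$ lie in $[m_-,m_+]$ by \eqref{eq:order}.
We split the domain of integration into three parts.
\begin{itemize}
  \item Where $m_-\le\ell\le m_+$, we have $|\ell-c_k|\le J$.
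  Since $\delta_k(\ell-c_k)\ge0$ everywhere, this part contributes at most $J\sum_k\int\delta_k(\ell-c_k)$, which is $J^2$ by \eqref{eq:linear}.
  \item Where $\ell<m_-$, all $\delta_k$ are negative, so $\sum_k|\delta_k|=q_0-p\le q_0$.
  Also $|\ell-c_k|\le|\ell-m_+|$.
  This part contributes at most $\E_{q_0}[(\ell-m_+)^2]=\Var_{q_0}[\ell]+J^2$.
  \item Where $\ell>m_+$, the symmetric argument gives at most $\E_p[(\ell-m_-)^2]=\Var_p[\ell]+J^2$.
\end{itemize}
Adding the three parts gives $S\le\Var_{q_0}[\ell]+\Var_p[\ell]+3J^2$.
\end{proof}

\section{Heavy-Tailed Initial Distribution}\label{app:heavy}

We verify the claim of Section~\ref{sec:heavy}.
In this example $M_2<\infty$, so \eqref{eq:quadratic} applies.
The remainder in \eqref{eq:main} is therefore $-R_K+\gO(1/K^3)$, where $R_K\coloneqq\sum_k\int\delta_k\,r_2(u_k)$.

On $\{\ell\ge m_-\}$, the function $\ell$ is bounded.
By \eqref{eq:bounds} and \eqref{eq:taylor}, this set contributes $\gO(1/K^3)$ to~$R_K$.

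On $\{\ell<m_-\}$, every integrand is nonnegative, because $\delta_k<0$ there and $r_2\le0$ by \eqref{eq:coth}.
We keep only the subset
\begin{align*}
  T_K\coloneqq\{\ell\le m_--12K\}=\Bigl\{z\ge12K+\frac{s}{s-1}\Bigr\},
\end{align*}
on which $u_k\le-12$ for all $k$, and $p\le q_0/2$.
The function $r_1$ is even and $b\le1$ on $[0,\infty)$, so $r_1(u)\le|u|/2$.
Hence $r_2(u)\le|u|/2-u^2/12\le-6$ for $|u|\ge12$.
It follows that
\begin{align*}
  R_K\ge6\int_{T_K}(q_0-p)-\gO\bigl(1/K^3\bigr)
  \ge3\Bigl(12K+\frac{s}{s-1}\Bigr)^{-s}-\gO\bigl(1/K^3\bigr).
\end{align*}
Since $s<3$, we conclude that $K^3R_K\to\infty$.

\end{document}
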